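# Decoding the MAP Assignment with Over-Relaxed Max-Sum Diffusion

Claude

*Autonomous unpublished manuscript*

Block coordinate descent on the dual of the linear programming (LP) relaxation is a standard approach to MAP inference. When the relaxation has a unique solution and that solution is integral, Sontag, Globerson, and Jaakkola showed that the MAP assignment can be read off the fixed points for binary pairwise models and for trees. They also showed that this fails in general. In this paper we obtain a decoding guarantee for every graphical model. The algorithm is max-sum diffusion, run in random order, with each step multiplied by a constant slightly below two. It uses only max-marginals, never increases the dual, and has the same fixed points as the ordinary algorithm. Nevertheless, from almost every starting point it reaches a locally decodable dual optimum after finitely many steps. We bound the number of steps, give a partial decoding result for fractional relaxations, and prove that no single constant works for all models.

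## 1 Introduction

Dual decomposition bounds the value of the most probable (MAP) assignment of a graphical model by a sum of small maximization problems. The bound is commonly minimized by message-passing algorithms such as max-sum diffusion (MSD; see Werner, 2007) and MPLP (Globerson and Jaakkola, 2008). An assignment is then obtained by *local decoding*, in which each variable takes the state that maximizes its own belief.

Sontag et al. (2011) studied when this procedure succeeds. A dual optimum can be locally decodable only if the LP relaxation has a unique solution and that solution is integral. Under this assumption, their theorem 8.5 shows that the fixed points of coordinate descent are locally decodable for binary pairwise models and for pairwise trees, and they note an extension to a single cycle. The same theorem gives a model with a dual optimal fixed point that cannot be decoded. A fixed point may also fail to be dual optimal.

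Later work has explained the behavior of these algorithms without removing the obstacle. Voráček and Werner (2024) proved that the MSD iterates converge to a fixed point, which may be a bad one. Werner and Průša (2019) characterized the points from which exact block minimization can make no further progress. Optimality of the fixed points is known for special classes of problems (Kolmogorov and Wainwright, 2005; Werner, 2007; Dlask and Werner, 2020).

Guarantees for general models have come from other methods. Subgradient descent finds the MAP assignment under the assumption above, but it is not monotone (Sontag et al., 2011). Schwing et al. (2012) leave bad fixed points by solving an auxiliary problem for a descent direction. Ravikumar et al. (2010) and Lee et al. (2020a,b) regularize the LP and round its approximate solution. The recovery theorem of Lee et al. (2020a) is the closest to our running time bound. It concerns a smoothed objective, whose updates use sum-marginals.

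We show that MSD on the original dual has a general decoding guarantee once its step is multiplied by a constant $\omega<2$ that is close enough to 2 and its blocks are visited in random order. The bad fixed points are still present, but the probability of converging to one is zero. No restriction is placed on the graph, the number of states, or the size of the factors. Because of the counterexample just mentioned, a general theorem cannot cover *all* fixed points. Ours covers the one that the algorithm reaches.

Section 2 sets up the dual problem, and section 3 describes the algorithm. In section 4 we show that the maximizers it visits are nearly consistent on average. Section 5 states the decoding theorems, and section 6 discusses their scope. The longer proofs are in the appendix.

## 2 Dual Decomposition and the LP Relaxation

Let $V$ be a set of variables, where variable $i$ has $k_i$ states and $2\le k_i\le k$. Let $F$ be a family of nonempty subsets of $V$, the factors, that covers $V$. We call each $c\in V\cup F$ a *subproblem*. Given real-valued potentials $\theta_c$, the MAP problem is to maximize $\sum_c\theta_c(x_c)$.

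The LP relaxation maximizes $\sum_c\sum_{x_c}\theta_c(x_c)\mu_c(x_c)$ over distributions $\mu_c$ such that the marginal of $\mu_f$ on $i$ is $\mu_i$ whenever $i\in f$. Hard constraints can be included as large finite penalties. If the constrained relaxation is feasible, large enough penalties leave its solutions unchanged.

A *block* is a pair $e=(f,i)$ with $i\in f$, and $m$ denotes the number of blocks. Each block has a vector $\delta_e=\delta_{fi}\in\mathbb R^{k_i}$ of dual variables. Define

$$
\bar\theta^\delta_i(x_i)=\theta_i(x_i)+\sum_{f\ni i}\delta_{fi}(x_i),\qquad
\bar\theta^\delta_f(x_f)=\theta_f(x_f)-\sum_{i\in f}\delta_{fi}(x_i),
$$

$$
L(\delta)=\sum_c\max_{x_c}\bar\theta^\delta_c(x_c). \tag{1}
$$

The numbers $\bar\theta^\delta_c(x_c)$ are called *entries*. For any assignment $x$, the sum $\sum_c\bar\theta^\delta_c(x_c)$ does not depend on $\delta$. The minimum $L^*$ of $L$ equals the LP optimum. We say that $\delta$ is *locally decodable* to $x$ if $x_i$ is the only maximizer of $\bar\theta_i^\delta$ for every $i$.

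Call a local assignment $x_c$ *supported* if $\mu_c(x_c)>0$ for some optimal $\mu$. By strict complementary slackness (Goldman and Tucker, 1956), there is a dual optimum at which the maximizers of the subproblems are exactly the supported local assignments.

### 2.1 Maximizers of the Subproblems

A *configuration* $z=(z_c)$ consists of one local assignment for each subproblem. These need not agree, and their disagreement is recorded by the vector $g(z)$ with components

$$
g_{fi}(z)(a)=1[z_i=a]-1[(z_f)_i=a].
$$

The sum $\sum_c\bar\theta_c^\delta(z_c)$ is affine in $\delta$, with gradient $g(z)$. Hence, if $z$ maximizes every subproblem at $\delta$ and $\delta^*$ is dual optimal, then

$$
\langle g(z),\delta-\delta^*\rangle=L(\delta)-L^*+S(z), \tag{2}
$$

where

$$
S(z)=\sum_c\Big(\max_{x_c}\bar\theta^{\delta^*}_c(x_c)-\bar\theta^{\delta^*}_c(z_c)\Big)\ge0 .
$$

We call $\delta$ *tie-free* if each subproblem has a single maximizer. In that case $z(\delta)$ denotes the maximizing configuration, and $g(\delta)=g(z(\delta))$. The points with ties lie in finitely many hyperplanes.

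### 2.2 Normalized Dual Variables

Adding a constant to a block changes neither $L$ nor the maximizers. We may therefore *normalize* each block so that its first coordinate is zero. The normalized vectors form the space $\mathbb R^N$, where

$$
N=\sum_{(f,i)}(k_i-1)\le mk .
$$

Volumes, densities, and sublevel sets always refer to this space.

The sublevel sets $K=\{\delta:L(\delta)\le\ell\}$ are bounded. To see this, write $\operatorname{osc}u=\max u-\min u$ and $\Theta=\sum_c\operatorname{osc}\theta_c$. Extending $x_f$ to a full assignment shows that, for $\delta\in K$,

$$
\max\bar\theta^\delta_f-\bar\theta^\delta_f(x_f)\le\ell-\sum_c\min\theta_c=\ell-L(0)+\Theta .
$$

Comparing two assignments of $f$ that differ only at $i$ then gives

$$
\operatorname{osc}\delta_{fi}\le 2\Theta+\ell-L(0). \tag{3}
$$

We call $R$ a *radius* of $K$ if $\operatorname{osc}\delta_e\le R$ for all $\delta\in K$ and all $e$. In that case $\operatorname{vol}K\le(2R)^N$, and Eq. 2 gives $L-L^*\le2mR$ on $K$.

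## 3 Block Coordinate Descent with Over-Relaxation

Fix a block $e=(f,i)$, and let $\bar\theta^\delta_{f\to i}(a)=\max_{x_f:\,x_i=a}\bar\theta_f^\delta(x_f)$ be the max-marginal of the factor. Put

$$
h=\tfrac12\big(\bar\theta^\delta_i+\bar\theta^\delta_{f\to i}\big),\qquad
v=\tfrac12\big(\bar\theta^\delta_i-\bar\theta^\delta_{f\to i}\big),\qquad
p=\delta_e-v .
$$

Both $h$ and $p$ depend only on the other blocks. Ordinary MSD replaces $\delta_e$ by $p$. With relaxation parameter $\omega$, the update is

$$
T_e:\quad\delta_e\leftarrow\delta_e-\omega v . \tag{4}
$$

Throughout, we write

$$
\varepsilon=2-\omega,\qquad\lambda=\omega-1=1-\varepsilon .
$$

The iterates are $\delta^{t+1}=T_{e_t}\delta^t$, where the blocks $e_t$ are uniform and are independent of one another and of $\delta^0$. Figure 1 gives pseudocode. For the analysis we let the iteration run forever.

> **Inputs:** Potentials $\theta$, a parameter $\omega\in(1,2)$, and a number $\sigma>0$.
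>
> **Output:** An assignment $x$.
>
> **Algorithm:**
> - Draw every $\delta_{fi}(a)$ independently and uniformly from $[0,\sigma]$.
> - Repeat until the maximizers of all subproblems agree, or until the budget is spent: choose $(f,i)$ uniformly at random and set
> $$\delta_{fi}\leftarrow\delta_{fi}-\tfrac{\omega}{2}\big(\bar\theta^\delta_i-\bar\theta^\delta_{f\to i}\big).$$
> - For each $i$, output a maximizer $x_i$ of $\bar\theta_i^\delta$.

**Figure 1:** Over-relaxed max-sum diffusion. An update costs the same as an ordinary MSD update.

### 3.1 Basic Properties of the Update

Let $\delta(s)$ be $\delta$ with block $e$ replaced by $p+sv$. Thus $\delta=\delta(1)$ and $T_e\delta=\delta(-\lambda)$. At $\delta(s)$ the node belief is $h+sv$ and the max-marginal is $h-sv$. Consequently,

$$
L(\delta(s))=\text{const}+\phi(s)+\phi(-s),\qquad
\phi(s)=\max_a\big(h(a)+sv(a)\big). \tag{5}
$$

Along this line the dual is an even convex function of $s$.

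**Lemma 1.** *Let $1<\omega<2$.*

1. *The update never increases $L$, and its fixed points are those of ordinary MSD.*
2. *$T_e$ is a homeomorphism of $\mathbb R^N$ that multiplies volumes by $\lambda^{k_i-1}$.*
3. *If every block is updated infinitely often, the iterates converge to a fixed point of MSD.*
4. *Suppose that, in every subproblem $c$, the entry of $x^*_c$ exceeds all other entries by at least $\zeta>0$, for some assignment $x^*$. Then the same holds after any update.*

The third statement extends the convergence theorem of Voráček and Werner (2024) to $\omega>1$, and its proof uses their energy function. By the second statement, for almost every $\delta^0$ all the iterates are tie-free, whatever the order of the blocks.

### 3.2 Why Does Over-Relaxation Help?

The idea is easiest to see in the limiting case $\omega=2$. There the update exchanges the node belief with the max-marginal. It preserves both $L$ and volume, and it changes the sign of $g_e$. Under any distribution on tie-free points that is invariant under all the exchanges, $g$ therefore has mean zero. In other words, the expected maximizers form a feasible point of the LP.

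Near a point that is not dual optimal, Eq. 2 places all the vectors $g$ in one open half-space. No invariant distribution can be concentrated there. For $\omega$ slightly below 2, volume is lost slowly, and the next section makes an approximate version of this argument precise.

Reflections that preserve energy are familiar in Monte Carlo simulation (Adler, 1981; Creutz, 1987). Reflections also give finite termination in the relaxation method for linear inequalities (Motzkin and Schoenberg, 1954).

## 4 Relations to the Primal Linear Program

For subgradient methods, a primal solution is usually recovered by averaging the maximizers over time. We apply the same construction to coordinate descent, and define

$$
\bar\mu^{\,n}_c(x_c)=\frac1n\sum_{t<n}1[z_c(\delta^t)=x_c],\qquad
\bar g^{\,n}=\frac1n\sum_{t<n}g(\delta^t).
$$

The vector $\bar g^{\,n}_{fi}$ is the difference between $\bar\mu^{\,n}_i$ and the marginal of $\bar\mu^{\,n}_f$ on $i$. Thus $\|\bar g^{\,n}\|_1/m$ is the average violation of the consistency constraints of a block.

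**Theorem 2.** *Let $1<\omega<2$. For every graphical model and almost every $\delta^0$, with probability one,*

$$
\limsup_{n\to\infty}\frac1m\,\|\bar g^{\,n}\|_1\le5k^{3/2}\sqrt{2-\omega}.
$$

The bound does not involve the size of the model or its potentials. By lemma 1, every limit point of $\bar\mu^{\,n}$ is concentrated on maximizers of the limiting dual point. Complementary slackness therefore holds exactly in the limit, and feasibility holds approximately.

## 5 Decoding the MAP Assignment

A model has only finitely many patterns of maximizers. This lets us turn the approximate statement of theorem 2 into an exact one. Define

$$
\varepsilon_0=\frac{1}{400\,k^3m^2(N!)^2},
$$

which does not depend on the potentials. Our main result is the following.

**Theorem 3.** *Consider any graphical model, and let $2-\varepsilon_0\le\omega<2$. For almost every $\delta^0$, the following hold with probability one.*

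1. *The iterates converge to a fixed point $\delta^\infty$ of MSD that is dual optimal.*
2. *If an assignment $x^*$ is the only solution of the LP relaxation, then $\delta^\infty$ is locally decodable to $x^*$. Moreover, all but finitely many iterates are themselves dual optimal and locally decodable to $x^*$.*
3. *With no assumption on the relaxation, the iterations at which some subproblem has an unsupported maximizer have upper density at most $\frac14\sqrt{\varepsilon/\varepsilon_0}$.*

The assumption in the second statement cannot be weakened, since without it no dual optimum is locally decodable (Sontag et al., 2011, theorem 8.2). The third statement applies when it fails. If $\mu_i(a)=1$ in every LP solution, then a majority vote over sufficiently many iterations decodes variable $i$ to $a$, even if other variables are fractional.

The randomness of the starting point may be moved into the potentials. Running the algorithm on $\theta$ from $\delta$ is the same as running it on $\bar\theta^\delta$ from zero, and $\theta\mapsto\bar\theta^\delta$ is a translation. By Fubini's theorem, theorem 3 therefore also holds for $\delta^0=0$ and almost every $\theta$.

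### 5.1 The Number of Updates

The constant $\varepsilon_0$ is very small, but it covers all potentials at once. A much larger $\varepsilon$ suffices for instances that are not close to having a second solution.

Suppose that $x^*$ is the only LP solution. We say that the model has *margin* $\gamma>0$ if some $\delta^*$ satisfies

$$
\bar\theta_c^{\delta^*}(x_c^*)\ge\bar\theta_c^{\delta^*}(x_c)+\gamma\qquad\text{for all }c\text{ and all }x_c\ne x_c^*. \tag{6}
$$

Such a $\delta^*$ is dual optimal. If $\Delta$ is the gap in value between the best and second-best vertices of the LP, then $\gamma=\Delta/(|V|+|F|)$ is a margin. Indeed, $x^*$ stays optimal for the LP when $\gamma$ is added to every entry that $x^*$ does not use, and any dual optimum of this modified model satisfies Eq. 6.

Initialize as in Fig. 1, so that $L(\delta^0)\le L(0)+m\sigma$. Let $R$ be a radius of this sublevel set. By Eq. 3, we can always take $R=2\Theta+m\sigma$.

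**Theorem 4.** *Let $0<\eta\le R$ and $0<\pi<1$. Suppose that*

$$
0<\varepsilon\le\frac{\eta^2}{900\,k^3m^2R^2},\qquad
n\ge\frac{6m}{\varepsilon}\,\log\frac{6mR}{\pi\min(\eta,\sigma)} .
$$

1. *With probability at least $1-\pi$, we have $L(\delta^n)\le L^*+\eta$.*
2. *If $x^*$ is the only LP solution and the model has margin $\gamma\ge\eta$, then with probability at least $1-\pi$, $\delta^n$ is dual optimal and locally decodable to $x^*$.*

Up to a logarithmic factor, $k^3m^3R^2/\gamma^2$ updates thus give the MAP assignment together with a certificate of optimality. A small initial perturbation costs only a logarithmic factor in $1/\sigma$. By reparameterizing first, one can also start from a perturbation of a point at which MSD or MPLP has become stuck.

### 5.2 No Single Parameter Works for All Models

One might suspect that the random start and the random order are already enough, or that a value such as $\omega=1.99$ always works. Both possibilities are ruled out by the next result.

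**Theorem 5.** *For every $\omega\in(0,2)$ there is a pairwise model with four states per variable, whose only LP solution is an assignment $x^*$, with the following property. If $\delta^0$ is drawn as in Fig. 1, then with probability $1-O(\sigma)$ as $\sigma\to0$, every iterate satisfies $L(\delta^t)\ge L^*+1$ and decodes every variable incorrectly.*

In these models $\delta=0$ is a fixed point for every value of $\omega$. The exceptional starting points in theorem 3 therefore cannot be removed either.

## 6 Discussion

Whether coordinate descent can be decoded is not determined by its fixed points alone. All the algorithms in Eq. 4 have the same fixed points. On a suitable model, ordinary MSD stays near a bad one with high probability, while a parameter close enough to 2 leads almost surely to a decodable optimum. The restriction to binary pairwise models and graphs with at most one cycle can thus be replaced by a condition on one constant in the algorithm.

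Two limitations should be kept in mind. The over-relaxed step is monotone, but it is not an exact minimization over the block, so our theorems say nothing new about unmodified MPLP. Also, theorem 4 is not a faster way to solve the LP in the worst case. Accelerated smoothing methods depend more favorably on the accuracy (Lee et al., 2020b). The contribution is the guarantee for local, monotone max-marginal updates on the unsmoothed dual.

We do not know whether a fixed cyclic order gives the same guarantees. It is also open whether the limit is strictly complementary when the LP has fractional solutions, which would make the vote in theorem 3 unnecessary.

## Appendix: Technical Details

### A.1 Properties of the Update

*Proof of lemma 1, parts 1 and 2.* By Eq. 5, $L(\delta(-\lambda))\le L(\delta(1))$. The update leaves $\delta$ unchanged exactly when $v=0$, which is the MSD fixed point condition.

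Adding constants to the blocks changes $h$, $v$, and $p$ only by constants, so $T_e$ is well defined on $\mathbb R^N$. It fixes the other blocks and maps $\delta_e$ to $\omega p-\lambda\delta_e$, where $p$ is a continuous function of the other blocks. It is therefore a homeomorphism, and Fubini's theorem gives the volume factor. □

*Proof of lemma 1, part 3.* Here we work without normalization. A block update is a sequence of updates of single states, since these change disjoint sets of entries. Consider the update of a state $a$ with $v(a)\ne0$, and abbreviate $h(a),v(a)$ to $h,v$. The node entry moves from $h+v$ to $h-\lambda v$. The factor entries with $x_i=a$ all shift by $\omega v$, and the largest of them moves from $h-v$ to $h+\lambda v$.

It follows that the largest entry of the model never increases. Each entry belongs to a full assignment, whose total is constant, so the entries are also bounded below.

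Let $y$ be the vector of all entries before this update. Let $y'$ be the vector after it, with the node entry and the largest affected factor entry exchanged. Among the affected coordinates, the largest in $y'$ equals $h+\lambda|v|$, and this coordinate has decreased by $\varepsilon|v|$. No coordinate has increased by more than $2|v|$.

Following Voráček and Werner (2024), put $\beta=1+2/\varepsilon$ and $E(y)=\sum_{j\ge0}\beta^jy_{(j)}$, where $y_{(0)}\le y_{(1)}\le\cdots$ are the sorted entries. Sort the coordinates by $y'$, placing the distinguished coordinate last among the affected ones, say in position $j$. The rearrangement inequality gives

$$
E(y)-E(y')\ge\varepsilon|v|\beta^j-2|v|\sum_{l<j}\beta^l=\varepsilon|v| .
$$

Since $E$ is symmetric and stays bounded, the step lengths are summable, and the iterates converge. Each block is updated infinitely often with $v\to0$, so the limit is a fixed point by continuity. □

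*Proof of lemma 1, part 4.* By adding a constant to $\delta_e$, we may assume that $v(x_i^*)=0$. The entries with $x_i=x_i^*$ are then unchanged, and both affected subproblems have maximum $h(x_i^*)$. For $a\ne x_i^*$, both numbers $h(a)\pm v(a)$ are at most $h(x_i^*)-\zeta$. The new belief and max-marginal are $h(a)\mp\lambda v(a)$, so they obey the same bound. □

### A.2 An Inequality for a Single Block

When $\omega<2$, an update need not reverse the sign of $g_e$. We account for the failures by counting the breakpoints of $\phi$. All functions below are Borel measurable.

**Lemma 6.** *Let $1<\omega<2$, let $K$ be a nonempty sublevel set with radius $R$, and fix a block $e$. The following inequalities hold whenever $\delta\in K$ and both $\delta$ and $T_e\delta$ are tie-free.*

1. *Let $w(\delta)\in\mathbb R^{k_i}$, defined up to an additive constant, satisfy $w(T_e\delta)=w(\delta)$ and $\operatorname{osc}w\le D$ on $K$. There is a function $U:K\to[0,kD/2]$ with*
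$$
\langle g_e(\delta),w(\delta)\rangle\le U(\delta)-U(T_e\delta).
$$
2. *For any dual optimum $\delta^*$, there is a function $U_e:K\to[0,(k+1)R]$ with*
$$
\langle g_e(\delta),\delta_e-\delta_e^*\rangle\le U_e(\delta)-U_e(T_e\delta)+\frac{L(\delta)-L(T_e\delta)}{\varepsilon}.
$$

*Proof.* We set both functions to zero at points with ties. Let $a(s)$ be a maximizer of $h+sv$. It is unique for $s\in\{\pm1,\pm\lambda\}$. Writing $P(\delta)=\langle g_e(\delta),w(\delta)\rangle$, we have

$$
P(\delta)=w(a(1))-w(a(-1)),\qquad P(T_e\delta)=w(a(-\lambda))-w(a(\lambda)).
$$

Let $\nu(\delta)$ be the number of breakpoints of $\phi$ in $(-1,1)$. Since $\phi$ is a maximum of at most $k$ affine functions, $\nu\le k-1$. The update keeps $h$ and replaces $v$ by $-\lambda v$, so $\nu(T_e\delta)$ counts the breakpoints of $\phi$ in $(-\lambda,\lambda)$.

If $a(1)\ne a(\lambda)$, there is a breakpoint in $(\lambda,1)$. If $a(-1)\ne a(-\lambda)$, there is one in $(-1,-\lambda)$. Therefore

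$$
P(\delta)+P(T_e\delta)\le D\big(\nu(\delta)-\nu(T_e\delta)\big).
$$

This is the first inequality, with $U=(D\nu+P)/2$. We have $|P|\le D$, and $P=0$ when $\nu=0$. Hence $0\le U\le kD/2$.

For the second inequality, write $\delta_e-\delta_e^*=(p-\delta_e^*)+v$. The points $\delta(0)$, $\delta(\pm1)$, and $\delta^*$ all lie in $K$. Thus $\operatorname{osc}(p-\delta_e^*)\le2R$ and $\operatorname{osc}v\le R$. The first part applies to $w=p-\delta_e^*$ and gives a function $U$ with values in $[0,kR]$.

It remains to treat $Q(\delta)=\langle g_e(\delta),v\rangle$. Put $\psi(s)=\phi(s)+\phi(-s)$, an even convex function. Then $Q(\delta)=\psi'(1)\in[0,R]$, and

$$
Q(T_e\delta)=\lambda\psi'(\lambda)\le\frac{\psi(1)-\psi(\lambda)}{1-\lambda}=\frac{L(\delta)-L(T_e\delta)}{\varepsilon}.
$$

The function $U_e=U+Q$ has the required properties. □

### A.3 Time Averages along the Iteration

The differences in lemma 6 do not telescope along a trajectory, because each block has its own function. The next lemma shows that their time average is small nonetheless. The proof follows the Feynman–Kac method for deviation bounds on Markov processes (see Wu, 2000), with volume in place of a stationary distribution.

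We use one result from operator theory. For a bounded operator $B$ on a complex Hilbert space, let $r(B)=\sup_{\|u\|=1}|\langle Bu,u\rangle|$ be its numerical radius. Berger's power inequality states that $r(B^n)\le r(B)^n$ (Pearcy, 1966). The norm of an operator is at most twice its numerical radius, so

$$
\|B^n\|\le2\,r(B)^n. \tag{7}
$$

**Lemma 7.** *Let $1<\omega<2$. Suppose that $\delta^0$ has a density $\rho\le M$ concentrated on a sublevel set $K$. Given functions $W_e:K\to[0,1]$, define*

$$
G(\delta)=\frac1m\sum_e\big(W_e(\delta)-W_e(T_e\delta)\big).
$$

*Then, for all $n\ge1$,*

$$
\Pr\Big[\frac1n\sum_{t<n}G(\delta^t)\ge5\sqrt{k\varepsilon}\Big]\le2\sqrt{M\operatorname{vol}K}\,\exp(-k\varepsilon n).
$$

*Proof.* Put $\alpha=5\sqrt{k\varepsilon}$. Since $|G|\le1$, we may assume that $\alpha\le1$. Let $b=\alpha/6$. Extend each $W_e$ by zero, and define a bounded operator on $L^2(\mathbb R^N)$ by

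$$
Bu=\exp(bG)\cdot\frac1m\sum_eu\circ T_e .
$$

The iterates stay in $K$, so Eq. 7 gives

$$
\mathbb E\exp\Big(b\sum_{t<n}G(\delta^t)\Big)=\langle B^n1_K,\rho\rangle\le2\sqrt{M\operatorname{vol}K}\;r(B)^n. \tag{8}
$$

As $|Bu|\le B|u|$, it suffices to bound $\langle Bu,u\rangle$ for $u\ge0$ with $\|u\|=1$. Define

$$
u_e=\lambda^{(k_i-1)/2}\,u\circ T_e,\qquad d_e=\|u-u_e\| .
$$

By lemma 1, $\|u_e\|=1$ and $\int u^2W_e=\int u_e^2\,(W_e\circ T_e)$. The Cauchy–Schwarz inequality then yields

$$
\int u^2\,(W_e-W_e\circ T_e)=\int(u_e^2-u^2)\big(W_e\circ T_e-\tfrac12\big)\le\tfrac12\|u_e-u\|\,\|u_e+u\|\le d_e .
$$

Thus $\int Gu^2\le\frac1m\sum_ed_e$.

Next, put $\xi=\exp(bG)-1$. Since $|bG|\le1/6$, we have $\xi+\xi^2=\exp(2bG)-\exp(bG)\le bG+2b^2$. Also $\int uu_e=1-d_e^2/2$ and $\xi u(u_e-u)\le\xi^2u^2+(u_e-u)^2/4$. Together these give

$$
\int(1+\xi)uu_e=\int uu_e+\int\xi u^2+\int\xi u(u_e-u)\le1-\frac{d_e^2}4+b\int Gu^2+2b^2 .
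$$

The left side is nonnegative, and $\lambda^{-(k_i-1)/2}\le\exp(k\varepsilon)$ because $\varepsilon\le1/2$. Averaging over the blocks, we obtain

$$
\langle Bu,u\rangle\le\exp(k\varepsilon)\Big(1+2b^2+\frac1m\sum_e\big(bd_e-d_e^2/4\big)\Big)\le\exp(k\varepsilon+3b^2).
$$

The claim follows from Eq. 8 and Markov's inequality, since

$$
k\varepsilon+3b^2-b\alpha=k\varepsilon-\alpha^2/12\le-k\varepsilon . \qquad\square
$$

*Proof of theorem 2.* Take an integer $\ell>L^*$, and draw $\delta^0$ uniformly from $K=\{L\le\ell\}$. Almost surely, every point reachable from $\delta^0$ is tie-free.

Fix a vector $w$ with all components in $\{-1,1\}$. Apply part 1 of lemma 6 to each block $w_e$, with $D=2$, and let $W_e$ be the resulting function divided by $k$. Then $\langle g(\delta^t),w\rangle\le mk\,G(\delta^t)$. Lemma 7 and the Borel–Cantelli lemma show that, almost surely,

$$
\limsup_{n\to\infty}\,\langle\bar g^{\,n},w\rangle\le5mk^{3/2}\sqrt\varepsilon .
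$$

Maximizing over the finitely many $w$ gives the bound on $\|\bar g^{\,n}\|_1$. By Fubini's theorem, it holds with probability one for almost every $\delta^0\in K$. The countably many sets $K$ cover $\mathbb R^N$. □

### A.4 Proofs of the Decoding Theorems

*Proof of theorem 3.* For almost every $\delta^0$, with probability one, the iterates are tie-free, converge to a fixed point $\delta^\infty$, and satisfy theorem 2. Fix such a trajectory, and let $\delta^*$ be a strictly complementary dual optimum.

Let $\mathcal Z$ be the set of configurations that maximize every subproblem at $\delta^\infty$. By continuity, $z(\delta^t)\in\mathcal Z$ for all large $t$. Call $z\in\mathcal Z$ *bad* if

$$
L(\delta^\infty)-L^*+S(z)>0 .
$$

By Eq. 2, a large positive multiple of $\delta^\infty-\delta^*$ solves the system

$$
\langle g(z),d\rangle\ge1[z\text{ is bad}],\qquad z\in\mathcal Z. \tag{9}
$$

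In normalized coordinates this system has $N$ unknowns, and its coefficients and right sides lie in $\{0,\pm1\}$. A minimal face of its solution set is defined by a subsystem of equalities. Applying Cramer's rule to that subsystem gives a solution with $\|d\|_\infty\le N!$.

Average Eq. 9 along the trajectory. The times at which $z(\delta^t)$ is bad have upper density at most

$$
N!\,\limsup_n\|\bar g^{\,n}\|_1\le5mk^{3/2}N!\sqrt\varepsilon=\tfrac14\sqrt{\varepsilon/\varepsilon_0}<1 .
$$

In particular, some $z(\delta^t)\in\mathcal Z$ is not bad. This forces $L(\delta^\infty)=L^*$, which proves part 1.

A configuration in $\mathcal Z$ is now bad exactly when $S(z)>0$. By the choice of $\delta^*$, this happens exactly when it contains an unsupported local assignment. This proves part 3.

If $x^*$ is the only LP solution, a configuration that is not bad equals $(x_c^*)_c$. Hence, at some time $t$, $x_c^*$ is the unique maximizer of every subproblem $c$. By part 4 of lemma 1, it remains so with a fixed positive gap at all later times, and therefore in the limit. At each of these points $L$ equals the value of $x^*$, which is $L^*$. This proves part 2. □

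*Proof of theorem 4.* Let $K=\{L\le L(0)+m\sigma\}$ and $Y=L-L^*+\eta$. On $K$ we have $\eta\le Y\le3mR$.

For part 1, call $\delta$ *unfinished* if $L(\delta)>L^*+\eta$, and let $\delta^*$ be any dual optimum. For part 2, call $\delta$ unfinished if $L(\delta)>L^*$, and take $\delta^*$ from Eq. 6. In the latter case an unfinished tie-free point has $z(\delta)\ne(x_c^*)_c$, so $S(z(\delta))\ge\gamma\ge\eta$. In both cases Eq. 2 gives, at unfinished tie-free points,

$$
\langle g(\delta),\delta-\delta^*\rangle\ge Y(\delta)/2. \tag{10}
$$

Take the functions $U_e$ from part 2 of lemma 6, and define

$$
C=\frac{3kR}{\eta},\qquad W_e=\frac{2U_e}{CY},\qquad q_e=1-\frac{Y\circ T_e}{Y},\qquad q=\frac1m\sum_eq_e .
$$

Both $W_e$ and $q_e$ take values in $[0,1]$. Sum the inequality of lemma 6 over the blocks, use Eq. 10, and multiply by $2/Y$. For almost every unfinished point of $K$, this gives

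$$
1\le\sum_e\Big(CW_e-C(1-q_e)\,W_e\circ T_e+\frac{2q_e}{\varepsilon}\Big)\le mC\,G+\frac{3m}{\varepsilon}\,q, \tag{11}
$$

where $G$ is as in lemma 7 and we have used $C\varepsilon\le1$.

If $\delta^n$ is unfinished, so are all earlier iterates. The assumption on $\varepsilon$ says that $5mC\sqrt{k\varepsilon}\le1/2$. Summing Eq. 11 over time, we see that at least one of the following must then hold:

$$
\frac1n\sum_{t<n}G(\delta^t)\ge5\sqrt{k\varepsilon},\qquad\text{or}\qquad\sum_{t<n}q(\delta^t)\ge\frac{\varepsilon n}{6m}.
$$

The normalized $\delta^0$ has density at most $\sigma^{-N}$, as one sees by conditioning on the first coordinate of each block. Lemma 7 bounds the probability of the first event by $2(2R/\sigma)^{N/2}\exp(-k\varepsilon n)$.

For the second event, note that $\mathbb E[Y(\delta^{t+1})\mid\delta^0,\dots,\delta^t]=(1-q(\delta^t))\,Y(\delta^t)$. Hence

$$
Y(\delta^t)\exp\Big(\sum_{s<t}q(\delta^s)\Big)
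$$

is a nonnegative supermartingale. Markov's inequality bounds the probability of the second event by $(3mR/\eta)\exp(-\varepsilon n/(6m))$.

Since $N\le mk$ and $R\ge\sigma$, each of the two bounds is at most $\pi/2$ for the stated $n$. Thus $\delta^n$ is finished with probability at least $1-\pi$.

Finally, in part 2 a finished point has $L(\delta^n)$ equal to the value of $x^*$, so $x^*$ maximizes every subproblem. Almost surely $\delta^n$ is tie-free, and it is then locally decodable to $x^*$. □

### A.5 Proof of Theorem 5

**The model.** Take three groups $V_0,V_1,V_2$ of $r$ variables each, where $r$ will be chosen large in terms of $\omega$. Join every two variables in different groups by a *plain* edge. Add one *special* edge between two variables $i_0,j_0\in V_0$. Each variable has three *ordinary* states $0,1,2$ and a fourth state $*$. The *permitted* pairs are:

- $(a,a)$ on edges from $V_0$ to $V_1$ and from $V_1$ to $V_2$, for ordinary $a$;
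- $(a,\,a+1\bmod3)$ on edges from $V_2$ to $V_0$, for ordinary $a$;
- $(0,0),(0,1),(1,2),(2,2)$ on the special edge.

Node potentials are $0$ on ordinary states and $-1$ on $*$. Edge potentials are $0$ on permitted pairs, $-1$ on $(*,*)$, and $-H$ elsewhere.

Let $\Gamma$ be the graph whose vertices are the pairs (variable, ordinary state) and whose edges are the permitted pairs of the plain edges. It is a 9-cycle in which each vertex is replaced by $r$ copies and each edge by a complete bipartite graph. Its Laplacian eigenvalues are $2r$ and $2r(1-\cos(40^\circ j))$ for $j=0,\dots,8$. So $\Gamma$ is connected, with spectral gap at least $r/3$.

Suppose that a feasible $\mu$ puts no mass on the entries $-H$. Then all vertices of $\Gamma$ have the same mass. The special edge requires $\mu_{i_0}(0)=\mu_{j_0}(0)+\mu_{j_0}(1)$, so this mass is zero, and $\mu$ is the assignment $x^*=(*,\dots,*)$. The LP has finitely many vertices. Hence $x^*$ is its only solution for a sufficiently large $H\ge3$, and $L^*=-|V|-|F|$.

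**Reduction to a stability estimate.** As long as $\|\delta\|_\infty\le1/(4m)$, every entry is within $1/4$ of its value at $\delta=0$. Every variable is then decoded to an ordinary state, we have $L(\delta)\ge-1/2$, and the entries $-H$ attain no max-marginal. It is therefore enough to show that the process which ignores these entries stays in this box with probability $1-O(\sigma)$.

For that process we construct a function $\Phi\ge0$ with the following properties, where the constants $\kappa>0$ and $C$ do not depend on $\sigma$:

$$
\Phi(\delta^0)\le C\sigma^2,\qquad\|T_e\delta-\delta\|_\infty\le C\sqrt{\Phi(\delta)},\qquad\frac1m\sum_e\Phi(T_e\delta)\le(1-\kappa)\Phi(\delta). \tag{12}
$$

These imply $\mathbb E\sum_t\|\delta^{t+1}-\delta^t\|_\infty=O(\sigma)$, and Markov's inequality finishes the proof.

**The bulk.** The *bulk* consists of the $9r$ ordinary node entries and the $9r^2$ permitted entries of plain edges. Let $\bar y$ be their mean, and let $X$ be the sum of their squared deviations from $\bar y$. Let $X_V$ be the part of $X$ that comes from node entries. Let $\mathcal E$ be the sum of $(y-y')^2$ over all incident pairs of a node entry $y$ and an edge entry $y'$ in the bulk. We claim that

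$$
X\le19\,\mathcal E,\qquad X_V\le25\,\mathcal E/r. \tag{13}
$$

Let $\hat y$ be the mean of the ordinary node entries, and let $X'$ be the sum of their squared deviations from $\hat y$. The spectral gap gives $(r/3)X'\le2\mathcal E$, so $X'\le6\mathcal E/r$. Comparing each edge entry with its two endpoints, the squared deviations of the edge entries from $\hat y$ sum to at most $\mathcal E+2rX'\le13\mathcal E$. Hence

$$
X+(9r+9r^2)(\bar y-\hat y)^2\le19\,\mathcal E .
$$

Together with $X_V=X'+9r(\bar y-\hat y)^2$, this proves Eq. 13.

Put $\tau=\omega/2\in(0,1)$. An update on a plain edge moves each affected pair $(y,y')$ to $(y+\tau(y'-y),\,y'+\tau(y-y'))$. It preserves $\bar y$. Summed over all blocks of plain edges, the changes in $X$ total $-2\tau(1-\tau)\mathcal E$.

The entries of $x^*$ evolve by the same averaging rule on a connected graph, separately from the rest. Let $X_*$ be the sum of their squared deviations from their mean. Summed over all blocks, the changes in $X_*$ total at most $-\kappa_*X_*$ for some $\kappa_*>0$.

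**The special edge.** Group its permitted entries into the two pairs $\{(0,0),(0,1)\}$ and $\{(1,2),(2,2)\}$. To a pair with values $y,y'$, associate the vector

$$
\chi=\big(\max(y,y')-\bar y,\;y-y'\big).
$$

Let $\Psi$ be the sum of $\|\chi\|^2$ over the two pairs. Plain updates do not change $\Psi$. In the rest of the proof, the constants in $O(\cdot)$ are absolute.

An update on the special edge changes three node entries of the bulk, each by $O(\sqrt{X_V}+\sqrt\Psi)$. It therefore increases $X$ by $O(X_V+\Psi)$ and moves $\bar y$ by $O((\sqrt{X_V}+\sqrt\Psi)/r^2)$.

At the updated endpoint, the two entries of one pair share a state and receive the same increment. The two entries of the other pair have different states, and each is averaged with its own node entry. Up to an error of norm $O(\sqrt{X_V}+\sqrt\Psi/r)$, the effect is as follows:

- for the first pair, the first coordinate of $\chi$ is multiplied by $1-\tau$ and the second is unchanged;
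- for the second pair, the whole vector $\chi$ is multiplied by $1-\tau$.

The pairs exchange roles at the other endpoint. Since $(1-\tau)^2\le1-\tau$, the changes in $\Psi$ over the two special blocks total at most

$$
-\tau\Psi+O\big(\sqrt{X_V\Psi}+X_V+\Psi/r\big).
$$

Thus there is an absolute constant $A>0$ such that, for large $r$, the two special blocks together change $\Psi$ by at most $-\tau\Psi/2+AX_V/\tau$, and change $X$ by at most $A(X_V+\Psi)$.

**Conclusion.** Let $\Phi=X+X_*+(4A/\tau)\Psi$. Adding the estimates above gives

$$
\sum_e\big(\Phi\circ T_e-\Phi\big)\le-2\tau(1-\tau)\mathcal E+\Big(A+\frac{4A^2}{\tau^2}\Big)X_V-A\Psi-\kappa_*X_* .
$$

By Eq. 13, for large $r$ the first two terms on the right sum to at most $-\tau(1-\tau)X/19$. This gives the third property in Eq. 12. The first holds because all the deviations that define $\Phi$ vanish at $\delta=0$ and are Lipschitz in $\delta$. The second holds because each coordinate of a step is $\tau$ times the difference between a node entry and a max-marginal, and every such difference is bounded by a constant times $\sqrt\Phi$. □
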